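\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Tail comparison at every level for bottleneck matching of independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ consist of $n$ independent random points of a complete separable metric space, let $\mu$ be the average of their distributions, and let $X'$ consist of $n$ i.i.d.\ points with distribution $\mu$. Motivated by results of Bretagnolle, Kemperman and Fresen, we show that the empirical measures satisfy $\PP\{W_\infty(L_X,\mu)>4t\}\leq\PP\{W_\infty(L_{X'},\mu)>t\}$ for all $t\geq0$. For measures $\mu$ that are uniform on $n$ points, the optimal constant in place of $4$ is $2$. For the distance between two independent samples of this kind on a compact homogeneous space, each with uniform average distribution, the comparison holds with constant $1$. On the line we prove that the empirical and average distribution functions satisfy $\PP\{\sup|F_X-F|\leq\varepsilon\}\geq\exp(-\pi^2/(8n\varepsilon^2))$ for all $n$ and all $\varepsilon\geq1/n$. The constant $\pi^2/8$ is optimal.
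\end{abstract}

\section{Introduction}

\noindent\underline{Tails from majorization}

\smallskip

Say that a real random variable $\xi$ is majorized by an integrable random variable $\eta$ if $\EE\varphi(\xi)\leq\EE\varphi(\eta)$ whenever $\varphi$ is convex and non-decreasing. If $\eta$ has a log-concave tail, a lemma of Kemperman \cite[p.~797]{SW}, extended by Pinelis \cite{Pin}, then gives $\PP\{\xi\geq t\}\leq e\,\PP\{\eta\geq t\}$. Fresen \cite{Fr} showed that with no condition on the tail,
\begin{equation}
\PP\{\xi\geq\EE(\eta\mid\eta>s)\}\leq\PP\{\eta>s\}\label{fresen}
\end{equation}
whenever the right side is positive, and that this cannot be improved.

\bigskip

\noindent\underline{The classical application: non-identically distributed samples}

\smallskip

Let $X=(X_1,\ldots,X_n)$ have independent coordinates with distributions $\mu_1,\ldots,\mu_n$, set $\mu=n^{-1}\sum\mu_i$, and let $X'$ have $n$ i.i.d.\ coordinates with distribution $\mu$. One would like to know that the empirical measure $L_X$ approximates $\mu$ at least as well as $L_{X'}$ does. For Bernoulli variables this is the subject of a theorem of Hoeffding \cite{Ho}. On the line, write $F_X$ and $F$ for the distribution functions of $L_X$ and $\mu$. Bretagnolle \cite{Br} proved that $\sup(F_X-F)$ is majorized by $\sup(F_{X'}-F)$, and Kemperman's lemma is used in \cite{SW} to turn this into a tail bound. With the constants of Massart and Reeve \cite{Ma,Re} the outcome is
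\begin{equation}
\PP\{\sup|F_X-F|>\varepsilon\}\leq2e\exp(-2n\varepsilon^2).\label{bret}
\end{equation}
See \cite{Pe} for a recent application. This method has three limitations.

\noindent$\bullet$ Since (\ref{fresen}) is sharp, majorization alone does not give stochastic domination.

\noindent$\bullet$ The constant $\EE\eta$ is majorized by $\eta$, so nothing can be learned about thresholds below the mean.

\noindent$\bullet$ Bretagnolle's majorization does not extend to all convex functions of the empirical measure. If $X_1=0$ and $X_2$ is a random sign, then $\EE|X_1+X_2|=1$ while $\EE|X_1'+X_2'|=3/4$.

\bigskip

\noindent\underline{Comparison at every level}

\smallskip

We compare the tails directly for the bottleneck distance $W_\infty$, the distance of the minimax matching problem of Leighton and Shor \cite{LS}. There are three main results, each valid for every sample size.

\noindent$\bullet$ On any complete separable metric space, and for all $t\geq0$,
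\[
\PP\{W_\infty(L_X,\mu)>4t\}\leq\PP\{W_\infty(L_{X'},\mu)>t\},
\]
and $4$ may be replaced by $2$ when $\mu$ is uniform on $n$ points (Theorem \ref{general}). So every upper bound for the i.i.d.\ problem carries over with no loss in probability. The constant $2$ is optimal, and for $W_p$ with $p<\infty$ no constant will do (Proposition \ref{sharp}).

\noindent$\bullet$ Take two independent samples on a sphere, a torus or any other compact homogeneous space, each with uniform average distribution. The bottleneck cost of matching them is stochastically largest when both are i.i.d.\ (Theorem \ref{homog}). The same holds for the maximum load of bins with equal expected loads and, when $F$ is continuous, for Kuiper's statistic evaluated at the quantiles $j/n$ (Proposition \ref{loads}).

\noindent$\bullet$ On the line, (\ref{bret}) has a companion that remains informative far below the mean: for all $\varepsilon\geq1/n$,
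\begin{equation}
\PP\{\sup|F_X-F|\leq\varepsilon\}\geq\exp\left(-\frac{\pi^2}{8n\varepsilon^2}\right)\label{small}
\end{equation}
(Theorem \ref{line}). The constant $\pi^2/8$ cannot be lowered, and $1/n$ cannot be replaced by $c/n$ with $c<1$.

\bigskip

\noindent\underline{Earlier work and the method}

\smallskip

The simplest case of the second result, with $n$ balls and $n$ bins of capacity one, is van der Waerden's inequality for permanents, proved by Egorychev and Falikman \cite{Eg,Fa}. Our main tool is the extension of that inequality by Gurvits \cite{Gu}. We apply it through the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}, a class also developed in \cite{AOV}. The passage from Gurvits's infimum to relative entropy is standard in this area, see \cite{AOV}. Kova\v{c}evi\'c \cite{Ko} used Lorentzian polynomials to show that, among i.i.d.\ samples from a transitive matroid, the uniform one has stochastically the largest rank. Our comparison is of a different kind: we fix the average distribution and let the individual distributions vary.

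For i.i.d.\ samples the constant $\pi^2/8$ is familiar from Kolmogorov's limit law and from Mogul'skii's law of the iterated logarithm \cite{Mo}, and the transfer matrix used below is classical \cite{Du}. We have not seen the finite sample bound (\ref{small}) stated even in that case. To prove it we place many copies of the sample around a circle, reflecting every second copy, so that the rotations of the circle can be used.

\section{Notation and basic facts}

Throughout, $(M,d)$ is a complete separable metric space. A \textit{sample} is a finite sequence of independent random points. For a sample $X$, we write $X'$ for an i.i.d.\ sample with the same size and the same average distribution. For $a\in M^n$ let $L_a=n^{-1}\sum\delta_{a_i}$. For $1\leq p\leq\infty$, $W_p(\nu,\nu')$ is the least $L^p$ norm of $d(U,V)$ over couplings $(U,V)$ of $\nu$ and $\nu'$. By Strassen's theorem \cite{St}, $W_\infty(\nu,\nu')\leq t$ if and only if
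\begin{equation}
\nu(A)\leq\nu'\{x:d(x,A)\leq t\}\quad\text{for all closed }A.\label{strassen}
\end{equation}
Relative entropy is denoted $D(\cdot\|\cdot)$.

Consider lists $a=(a_1,\ldots,a_n)$ and $b=(b_1,\ldots,b_{n'})$, a cost function $c$ with values in $[0,\infty]$, and $1\leq k\leq\min\{n,n'\}$. A $k$-matching is a set of $k$ pairs $(i,j)$ in which no $i$ and no $j$ is repeated. Minimizing over $k$-matchings $Q$, set
\[
C_k(a,b)=\min_Q\sum_{(i,j)\in Q}c(a_i,b_j),\qquad B_k(a,b)=\min_Q\max_{(i,j)\in Q}c(a_i,b_j).
\]
We call the $a_i$ sources and the $b_j$ targets. If $c=d$ and $n=n'$, Birkhoff's theorem gives $B_n(a,b)=W_\infty(L_a,L_b)$.

A homogeneous polynomial with non-negative coefficients is \textit{Lorentzian} if it and all of its partial derivatives of every order are either zero or log-concave on the positive orthant \cite[Theorem 2.30]{BH}. We use four known facts.

\smallskip

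\noindent(L1) The class is closed under derivatives in non-negative directions and under linear substitutions with non-negative coefficients, which include setting a variable to zero \cite[Theorem 2.10 and Corollary 2.11]{BH}.

\smallskip

\noindent(L2) Let $E$ be finite, and let $f$ be defined on the vectors $\alpha\in\mathbb{Z}_+^E$ with sum $n$, with values in $(-\infty,\infty]$. Call $f$ \textit{M-convex} if, whenever $f(\alpha),f(\beta)<\infty$ and $\alpha_e>\beta_e$, there is $e'$ with $\alpha_{e'}<\beta_{e'}$ and
\[
f(\alpha-1_e+1_{e'})+f(\beta+1_e-1_{e'})\leq f(\alpha)+f(\beta).
\]
For such $f$, the polynomial $\sum_\alpha\exp(-f(\alpha))x^\alpha/\alpha!$ is Lorentzian \cite[Theorem 3.14]{BH}.

\smallskip

\noindent(L3) If $\sum_{i=0}^rz_iu^iv^{r-i}/(i!(r-i)!)$ is Lorentzian in $(u,v)$, then the sequence $(z_i)$ is log-concave and has no internal zeros \cite[Example 2.26]{BH}.

\smallskip

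\noindent(L4) If $G$ is Lorentzian of degree $n$ in $n$ variables, then by \cite[Theorem 3.5]{Gu},
\[
\partial_1\cdots\partial_nG\geq\frac{n!}{n^n}\inf\left\{G(y):y_i>0,\ y_1\cdots y_n=1\right\}.
\]

\smallskip

We call a symmetric function $w:E^n\rightarrow[0,\infty)$ a \textit{Lorentzian weight} if
\[
g_w(x)=\sum_{a\in E^n}w(a)x_{a_1}\cdots x_{a_n}
\]
is Lorentzian. If $E$ indexes the cells of a finite Borel partition of $M$, we also regard $w$ as a function on $M^n$, and write $g_w(\nu)=\int w\,d\nu^{\otimes n}$ for a finite measure $\nu$ on $M$.

\section{Results}

\begin{proposition}\label{weights}
Let $E$ and $E'$ be finite sets, let $c:E\times E'\rightarrow[0,\infty]$, and let $Y$ be a sample of size $n'$ in $E'$, possibly deterministic. For $1\leq k\leq\min\{n,n'\}$, the function $w(a)=\EE\exp(-C_k(a,Y))$ is a Lorentzian weight on $E^n$.
\end{proposition}

\begin{proof}
First suppose that $k=n=n'$ and that $Y=b$ is deterministic. Then $C_n(a,b)=f(\alpha)$, where $\alpha$ records the multiplicities in $a$, and $g_w=n!\sum\exp(-f(\alpha))x^\alpha/\alpha!$. It is well known that $f$ is M-convex \cite{Mu}, and we recall the reason. Let $\sigma,\tau:\{1,\ldots,n\}\rightarrow E$ be optimal assignments of sources to the targets for $\alpha$ and for $\beta$, and draw an arc from $\sigma(j)$ to $\tau(j)$ for each $j$. The out-degrees are $\alpha$ and the in-degrees are $\beta$. Suppose $\alpha_e>\beta_e$. No arc leaves the set of vertices reachable from $e$, so this set contains some $e'$ with $\alpha_{e'}<\beta_{e'}$. Exchanging $\sigma(j)$ and $\tau(j)$ along a path from $e$ to $e'$ produces assignments for $\alpha-1_e+1_{e'}$ and $\beta+1_e-1_{e'}$ with the same total cost. So (L2) applies.

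Next let $Y$ be random, still with $k=n=n'$. Take one target for each pair $(j,b)\in\{1,\ldots,n\}\times E'$, at cost $c(e,b)$ from $e\in E$. For each pair add a new type of source, with variable $z_{j,b}$, which has cost $0$ to that target and cost $\infty$ to all others. The first case gives a Lorentzian polynomial
\[
G(x,z)=\sum_Sz^S\sum_\alpha\exp(-f_S(\alpha))\frac{x^\alpha}{\alpha!},
\]
where $S$ ranges over sets of targets and $f_S(\alpha)$ is the least cost of a perfect matching of $\alpha$ to the targets outside $S$.

Given two of the new variables, say $z_1$ and $z_2$, and $\theta\in[0,1]$, we may \textit{merge} them by applying $(1-\theta)\partial_{z_1}+\theta\partial_{z_2}$ and then setting $z_1=z_2=z$. This preserves the Lorentzian property by (L1), and acts as
\[
z_1z_2\mapsto z,\qquad z_2\mapsto\theta,\qquad z_1\mapsto1-\theta,\qquad1\mapsto0.
\]
Fix $j$ and merge the variables $z_{j,b}$, $b\in E'$, one after another. Each time choose $\theta:1-\theta$ in proportion to the probabilities that $Y_j$ lies in the two groups being merged, or arbitrarily if both vanish. Then set the last variable to zero. The monomial $\prod_{b'\neq b}z_{j,b'}$ is sent to $\PP\{Y_j=b\}$, and every other monomial in these variables is sent to $0$. Doing this for every $j$ turns $G$ into $g_w/n!$.

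For general $k$, add $n'-k$ sources of a new type $*$ and $n-k$ deterministic targets of a new type $*'$, with $c(*,b)=c(e,*')=0$ and $c(*,*')=\infty$. The least cost of a perfect matching of the enlarged lists is $C_k$. Apply the previous case, differentiate $n'-k$ times in $x_*$, and set $x_*=0$.
\end{proof}

In particular, taking costs $0$ and $\infty$, the indicator that $a$ can be matched to a fixed list within a given distance is a Lorentzian weight. Here the cell of a point is determined by which targets are within that distance of it.

\begin{proposition}\label{tilt}
Let $w$ be a Lorentzian weight and let $X$ be a sample of size $n$ with average distribution $\mu$. Then
\[
\EE w(X)\geq\inf_hg_w(e^h\mu)=\inf_h\EE\left[w(X')\exp\sum_{i=1}^nh(X_i')\right],
\]
where $h$ ranges over the real functions that are constant on cells and satisfy $\int h\,d\mu=0$.
\end{proposition}

\begin{proof}
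By (L1), $G(y)=g_w(n^{-1}\sum y_i\mu_i)$ is Lorentzian, and $\partial_1\cdots\partial_nG=n!n^{-n}\EE w(X)$. By (L4) it is enough to bound $G(y)$ from below when $y_1\cdots y_n=1$. On a cell $A$ with $\mu(A)>0$ set
\[
h(A)=\sum_{i=1}^n\frac{\mu_i(A)}{n\mu(A)}\ln y_i,
\]
and set $h=0$ on the other cells. Then $\int h\,d\mu=n^{-1}\sum\ln y_i=0$. The inequality of arithmetic and geometric means gives $n^{-1}\sum y_i\mu_i(A)\geq e^{h(A)}\mu(A)$, so $G(y)\geq g_w(e^h\mu)$.
\end{proof}

The three theorems below come from three ways of removing the function $h$.

\begin{theorem}\label{general}
Let $X$ be a sample of size $n$ in $M$ with average distribution $\mu$. Let $y\in M^n$ and $\delta=W_\infty(L_y,\mu)$. For all $t\geq0$,
\begin{equation}
\PP\{W_\infty(L_X,\mu)>2t+2\delta\}\leq\PP\{W_\infty(L_{X'},\mu)>t\}.\label{gen}
\end{equation}
Consequently $2t+2\delta$ may always be replaced by $4t$, and it may be replaced by $2t$ if $\mu$ is uniform on $n$ points.
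\end{theorem}

\begin{proof}
Let $A=\{a\in M^n:W_\infty(L_a,\mu)\leq t\}$ and $q=\PP\{X'\in A\}$. We may assume that $q>0$ and $\delta<\infty$. Let $\nu_0$ be the distribution of $X'$ conditioned to lie in $A$, and let $U$ have distribution $\nu_0$. Then $D(\nu_0\|\mu^{\otimes n})=-\ln q$. The coordinates of $U$ share the distribution $\widetilde\mu=\EE L_U$, and averaging (\ref{strassen}) shows that $W_\infty(\widetilde\mu,\mu)\leq t$. So there is a Markov kernel that carries $\widetilde\mu$ to $\mu$ and moves points by at most $t$.

Apply this kernel independently to each $U_i$, obtaining a vector $V$ with distribution $\nu$. Each $V_i$ has distribution $\mu$. Since a Markov kernel does not increase relative entropy,
\[
D(\nu\|\mu^{\otimes n})\leq D(\nu_0\|\widetilde\mu^{\otimes n})=D(\nu_0\|\mu^{\otimes n})-nD(\widetilde\mu\|\mu)\leq-\ln q.
\]
Almost surely,
\[
W_\infty(L_V,L_y)\leq W_\infty(L_V,L_U)+W_\infty(L_U,\mu)+\delta\leq2t+\delta.
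\]
Let $w$ be the indicator of $\{a:W_\infty(L_a,L_y)\leq2t+\delta\}$. It is a Lorentzian weight by Proposition \ref{weights}, and $w(V)=1$. If $h$ is bounded and $\int h\,d\mu=0$, Jensen's inequality with respect to $\nu$ gives
\[
\ln\EE\left[w(X')\exp\sum h(X_i')\right]\geq\EE\sum h(V_i)-D(\nu\|\mu^{\otimes n})\geq\ln q.
\]
So $\EE w(X)\geq q$ by Proposition \ref{tilt}. When $w(X)=1$ we have $W_\infty(L_X,\mu)\leq2t+2\delta$, which proves (\ref{gen}). If $q>0$ we may choose $y\in A$, so that $\delta\leq t$. If $\mu$ is uniform on $n$ points we may choose $y$ with $\delta=0$.
\end{proof}

\begin{proposition}\label{sharp}
I. For every $C\in[1,2)$ there is a sample $X$ of some size $n$, whose average distribution $\mu$ is uniform on an $n$-point metric space, such that
\[
\PP\{W_\infty(L_X,\mu)>C\}>\PP\{W_\infty(L_{X'},\mu)>1\}.
\]
II. For all $p,C\in[1,\infty)$ there are a sample $X$ in $\{0,1\}$ and a number $t>0$ such that $\PP\{W_p(L_X,\mu)>Ct\}>\PP\{W_p(L_{X'},\mu)>t\}$.
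\end{proposition}

\begin{proof}
Let $M$ be the vertex set of $N$ disjoint paths, each with three vertices, and let $n=3N$. Put adjacent vertices at distance $1$ and all other distinct vertices at distance $2$. Then $W_\infty(L_a,\mu)\leq C$ if and only if $W_\infty(L_a,\mu)\leq1$. This happens exactly when each path receives three points, not all at the same endpoint. Sum $z^{\alpha_2}/\alpha!$ over the permitted counts $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ on one path, where $\alpha_2$ is the count at the midpoint. The result is $g(z)=((z+2)^3-2)/6$, so
\[
\PP\{W_\infty(L_{X'},\mu)\leq1\}=\frac{(3N)!}{(3N)^{3N}}\,g(1)^N.
\]
Let $X$ have $N$ coordinates uniform on the midpoints and $2N$ coordinates uniform on the endpoints. The coefficient of $z^N$ in $g^N$ is at most $(g(z)/z)^N$ for any $z>0$, so
\[
\PP\{W_\infty(L_X,\mu)\leq1\}\leq\frac{N!}{N^N}\frac{(2N)!}{(2N)^{2N}}\left(\frac{g(z)}{z}\right)^N.
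\]
Since $g'(1)=27/6>25/6=g(1)$, we have $g(z)/z<g(1)$ for some $z<1$. By Stirling's formula the ratio of the second probability to the first tends to $0$. This proves I.

For II let $n=2$, $\PP\{X_1=1\}=\theta$ and $X_2=0$, where $0<\theta<1/(1+C^p)$. If $j$ coordinates of $a$ equal $1$, then $W_p(L_a,\mu)^p=|j-\theta|/2$. For $t^p=\theta/2$ the two probabilities are $\theta$ and $\theta-\theta^2/4$.
\end{proof}

So the best constant for arbitrary $\mu$ lies between $2$ and $4$. We have not determined it. In the example for I, conditioning on a successful matching favours the midpoints. A transitive group of symmetries prevents this.

\begin{theorem}\label{homog}
Let a compact group act continuously and transitively on a compact metric space $M$, with invariant probability measure $\sigma$. Let $c:M^2\rightarrow[0,\infty)$ be continuous and invariant under the diagonal action, and let $X$ be a sample of size $n$ with average distribution $\sigma$. Suppose that either

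\noindent(a) $Y$ is a sample of size $n'$ with average distribution $\sigma$, independent of $X$, and $Y'$ is independent of $X'$, or

\noindent(b) $M$ is finite and $Y=Y'$ is a fixed list of size $n'$ in which all points of $M$ occur equally often.

\noindent Then for $1\leq k\leq\min\{n,n'\}$ and all $\lambda,t\geq0$,
\begin{align}
\EE\exp(-\lambda C_k(X,Y))&\geq\EE\exp(-\lambda C_k(X',Y')),\label{laplace}\\
\PP\{B_k(X,Y)>t\}&\leq\PP\{B_k(X',Y')>t\}.\label{exact}
\end{align}
\end{theorem}

\begin{proof}
Replacing $c$ by $\lambda c$, we may take $\lambda=1$. Given $\varepsilon>0$, choose a finite Borel partition of $M$ and a cost $\widetilde c\geq0$, constant on products of cells, with $|c-\widetilde c|\leq\varepsilon/k$. The corresponding total cost satisfies $|C_k-\widetilde C_k|\leq\varepsilon$.

Consider case (a). Propositions \ref{weights} and \ref{tilt} give
\[
\EE e^{-\widetilde C_k(X,Y)}\geq\inf_h\EE\exp\left(-\widetilde C_k(X',Y)+\sum h(X_i')\right).
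\]
For fixed $h$, the function $b\mapsto\EE\exp(-\widetilde C_k(X',b)+\sum h(X_i'))$ is a constant multiple of $\EE\exp(-\widetilde C_k(X^h,b))$, where $X^h$ is an i.i.d.\ sample with distribution proportional to $e^h\sigma$. It is therefore also a Lorentzian weight. A second application of Proposition \ref{tilt} now shows that
\begin{equation}
\EE e^{-C_k(X,Y)}\geq e^{-2\varepsilon}\inf_{h,h'}\EE\exp\left(-C_k(X',Y')+\sum h(X_i')+\sum h'(Y_j')\right),\label{two}
\end{equation}
where $h$ and $h'$ are bounded and have $\sigma$-integral zero.

Weight the distribution of $(X',Y')$ by $e^{-C_k}$ and normalize. The resulting probability measure is invariant under the diagonal action. Under it each coordinate has an invariant distribution, which must be $\sigma$, so both sums in (\ref{two}) have mean zero. By Jensen's inequality the expectation on the right of (\ref{two}) is at least $\EE e^{-C_k(X',Y')}$. Letting $\varepsilon\rightarrow0$ proves (\ref{laplace}). In case (b) we omit the second application of Proposition \ref{tilt} and the function $h'$. The rest is unchanged, because $a\mapsto C_k(a,Y)$ is invariant.

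Now apply (\ref{laplace}) to the cost $(c/s)^p$, where $s>t$. The total cost lies between $(B_k/s)^p$ and $k(B_k/s)^p$, so letting $p\rightarrow\infty$ gives $\PP\{B_k(X,Y)\leq s\}\geq\PP\{B_k(X',Y')<s\}$. Letting $s$ decrease to $t$ proves (\ref{exact}).
\end{proof}

Suppose that the group acts by isometries and that $c=d$. Then (\ref{exact}) says that the bipartite graph joining $X_i$ to $Y_j$ when $d(X_i,Y_j)\leq t$ has stochastically the smallest matching number in the i.i.d.\ case. For $k=n=n'$ it says that $W_\infty(L_X,L_Y)$ is stochastically dominated by $W_\infty(L_{X'},L_{Y'})$. With $c=d^p$, (\ref{laplace}) compares the Laplace transforms of $W_p^p$. Here are two instances of case (b).

\begin{proposition}\label{loads}
I. If $n$ balls fall independently into finitely many bins with equal expected loads, then the maximum load and the number of empty bins are each stochastically largest when every ball is uniformly distributed.

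\noindent II. Let $X$ be a real sample of size $n$ whose average distribution function $F$ is continuous. For $0\leq j\leq n$ set $S_j=\#\{i:F(X_i)\leq j/n\}-j$, and let $R(X)=\max S_j-\min S_j$. Then $\PP\{R(X)>t\}\leq\PP\{R(X')>t\}$ for all $t\geq0$.
\end{proposition}

\begin{proof}
For I take $c(a,b)=1_{\{a\neq b\}}$. If $Y$ contains each bin $r$ times and has size at least $n$, then $B_n(X,Y)=0$ exactly when no load exceeds $r$. For smaller $r$ some load always exceeds $r$. If $Y$ contains each bin once, then $B_k(X,Y)=0$ exactly when at least $k$ bins are occupied.

For II, the points $\lceil nF(X_i)\rceil$ have uniform average distribution on $\mathbb{Z}/n\mathbb{Z}$. Let $c(a,b)\in\{0,\ldots,n-1\}$ be the residue of $b-a$, and let $Y$ contain each residue once. For an integer $r\geq0$, Hall's theorem shows that $B_n\leq r$ if and only if each set $A$ of residues contains at most $|A+\{0,\ldots,r\}|$ points. Splitting $A+\{0,\ldots,r\}$ into maximal arcs, we see that this holds if and only if each arc $I$ contains at most $|I|+r$ points. Since $S_0=S_n=0$, that is the condition $R\leq r$. So $R=B_n$.
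\end{proof}

Kuiper's statistic $n(\sup(F_X-F)-\inf(F_X-F))$ lies between $R$ and $R+2$, so for continuous $F$ it is stochastically dominated by its i.i.d.\ version plus $2$.

We turn to (\ref{small}). For an integer $s\geq1$ let $P_s$ be the $s\times s$ matrix with entries $P_s(u,v)=e^{-1}/(v-u+1)!$ for $v\geq u-1$, and $0$ otherwise. It is the transition matrix of a random walk with centered Poisson steps, killed on leaving $\{1,\ldots,s\}$. It is primitive, and we write $\lambda_s\leq1$ for its Perron eigenvalue.

\begin{proposition}\label{eigen}
For all integers $s\geq1$ and all $\theta\in[0,1]$,
\[
\lambda_s^{1-\theta}\lambda_{s+1}^\theta\geq\exp\left(-\frac{\pi^2}{2(s+1+\theta)^2}\right).
\]
\end{proposition}

\begin{proof}
Write $r=s+1$ and $b_r=\pi^2/(-2\ln\lambda_{r-1})$. We must show that $(1-\theta)/b_r+\theta/b_{r+1}\leq(r+\theta)^{-2}$. It suffices that the tangent to $x^{-2}$ at $r+1/2$ passes above $(r,1/b_r)$ and $(r+1,1/b_{r+1})$. Its values at $r$ and $r+1$ are $(r+3/2)/(r+1/2)^3$ and $(r-1/2)/(r+1/2)^3$. Since
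\[
\frac{(r\pm1/2)^3}{r\pm3/2}=r^2+\frac34\mp\frac1{r\pm3/2},
\]
it is enough to prove that
\begin{equation}
b_2\geq\frac{19}4\qquad\text{and}\qquad b_r\geq r^2+\frac34+\frac1{r-3/2}\quad(r\geq3).\label{br}
\end{equation}
We have $\lambda_1=e^{-1}$ and $\lambda_2=(1+2^{-1/2})e^{-1}$, so $b_2>4.9$ and $b_3>10.6$. This settles $r=2$ and $r=3$.

Let $r\geq4$, and set $\delta=0.23$, $\kappa=\pi/(r+\delta)<1$ and $z=(\kappa/\sin\kappa)e^{i\kappa}=\kappa\cot\kappa+i\kappa$. The number
\[
\Lambda=\frac{e^{z-1}}z=\frac{\sin\kappa}\kappa e^{\kappa\cot\kappa-1}
\]
is real, and we claim that $\lambda_s\geq\Lambda$. The function $f(u)=\operatorname{Im}z^u$ vanishes at $0$, is positive on $\{1,\ldots,s\}$, and satisfies $e^{-1}\sum_{v\geq u-1}f(v)/(v-u+1)!=\Lambda f(u)$. Separate the terms with $v\geq r$, and use
\[
z^r=-|z|^re^{-i\kappa\delta},\qquad\sum_{l\geq0}\frac{z^l}{(l+j+1)!}=\int_0^1\frac{(1-x)^j}{j!}e^{xz}dx.
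\]
For $1\leq j\leq s$ we get
\[
(P_sf-\Lambda f)(r-j)=\gamma\int_0^1\frac{(1-x)^j}{j!}\chi(x-\delta)\,dx,
\]
where $\chi(y)=e^{y\kappa\cot\kappa}\sin(\kappa y)$ and $\gamma>0$ does not depend on $j$.

Let $\phi$ be the right Perron vector of $P_s$ with $\phi(1)=1$. Since $P_s(u,v)=P_s(r-v,r-u)$, the function $u\mapsto\phi(r-u)$ is a left Perron vector. Pairing with it shows that $\lambda_s-\Lambda$ has the sign of
\[
J=\int_0^1\Psi(x)\chi(x-\delta)\,dx,\qquad\text{where }\Psi(x)=\sum_{j=1}^s\phi(j)\frac{(1-x)^j}{j!}.
\]
The first row of $P_s\phi=\lambda_s\phi$ reads $\Psi(0)=e\lambda_s\leq e$, so $0\leq\Psi(x)-(1-x)\leq e-1$ on $[0,1]$. Also $\chi(y)\geq\kappa y$ on $[-1,1]$. This is clear for $y\leq0$, and for $y\geq0$ it follows from $\kappa\cot\kappa\geq1/2$ and $(1+y/2)(1-y^2/6)\geq1$. Hence
\[
\frac J\kappa\geq\int_0^1\Psi(x)(x-\delta)\,dx\geq\frac16-\frac\delta2-\frac{(e-1)\delta^2}2>0,
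\]
which proves the claim.

Finally, the series for $\kappa\cot\kappa$ and $\ln(\sin\kappa/\kappa)$, together with $\kappa\leq\pi/4$, give
\[
-\ln\Lambda=\sum_{j\geq1}\left(2+\frac1j\right)\zeta(2j)\left(\frac\kappa\pi\right)^{2j}\leq\frac{\kappa^2}2+\frac{16}{15}\cdot\frac{\kappa^4}{36}\leq\frac{\kappa^2}2\left(1+\frac{\kappa^2}{15}\right).
\]
So $b_r\geq(r+\delta)^2-\pi^2/15\geq r^2+1.2$, which implies (\ref{br}) for $r\geq4$.
\end{proof}

\begin{theorem}\label{line}
Let $X_1,\ldots,X_n$ be independent real random variables, with empirical distribution function $F_X$ and average distribution function $F$. For all $\varepsilon\geq1/n$,
\[
\PP\left\{\sup_x|F_X(x)-F(x)|\leq\varepsilon\right\}\geq\exp\left(-\frac{\pi^2}{8n\varepsilon^2}\right).
\]
\end{theorem}

\begin{proof}
Let $U_i=F(X_i-)+V_i(F(X_i)-F(X_i-))$, where the $V_i$ are uniform on $[0,1]$, independent of each other and of $X$. The $U_i$ have uniform average distribution, and almost surely $F_X=F_U\circ F$. So it is enough to treat the sample $T_i=nU_i$, whose average distribution is uniform on $[0,n]$. Let $T_{(1)}<\cdots<T_{(n)}$ be its order statistics. Set $\rho=n\varepsilon-1/2\geq1/2$ and $\ell=\lfloor n\varepsilon\rfloor$, and for $m\in\mathbb{Z}$ let
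\[
Z(m)=\PP\left\{\left|T_{(k)}-\left(k+m-\tfrac12\right)\right|\leq\rho\text{ for }1\leq k\leq n\right\}.
\]
Then $Z(0)=\PP\{\sup_{u\in[0,1]}|F_U(u)-u|\leq\varepsilon\}$, and this is the quantity we must bound. Considering $k=1$ and $k=n$ shows that $Z(m)=0$ for $|m|>\ell$.

\smallskip

\noindent\textit{Step 1: log-concavity in $m$.} Take as targets the $n+2\ell$ points $j-1/2$ with $1-\ell\leq j\leq n+\ell$. The indicator that $n+2\ell$ points of $[0,n]$ can be matched to them within distance $\rho$ is a Lorentzian weight. Give the points $0$ and $n$ cells of their own, with variables $u$ and $v$.

On the line such a matching exists if and only if the increasing matching is one. For $|m|\leq\ell$, consider the list made of $T_1,\ldots,T_n$, $\ell+m$ copies of $0$ and $\ell-m$ copies of $n$. The increasing matching sends $T_{(k)}$ to $k+m-1/2$, and moves the other points by at most $\ell-1/2\leq\rho$. Differentiate the polynomial of the weight once along the distribution of each $T_i$, and set all variables other than $u$ and $v$ to zero. What remains is a positive multiple of
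\[
\sum_{|m|\leq\ell}Z(m)\frac{u^{\ell+m}v^{\ell-m}}{(\ell+m)!\,(\ell-m)!}.
\]
By (L1) and (L3),
\begin{equation}
Z(m)Z(-m)\leq Z(0)^2.\label{lc}
\end{equation}

\noindent\textit{Step 2: passing to a circle.} Let $N=2Kn$, with $K$ a large integer, and cut $\mathbb{R}/N\mathbb{Z}$ into $2K$ consecutive intervals of length $n$, starting at $0$. In them place independent copies of $(T_i)$ and of $(n-T_i)$ alternately. This gives a sample of size $N$ with uniform average distribution. Let $A$ be the event that it can be matched to the $N$ half-integers of the circle within distance $\rho$.

Suppose that $A$ occurs. Lift the sample to an increasing sequence $(\tau_k)_{k\in\mathbb{Z}}$ with $\tau_{k+N}=\tau_k+N$ and $\tau_1,\ldots,\tau_N\in(0,N)$, and lift the matching periodically. Set $a_k=\lceil\tau_k+1/2-\rho\rceil$ and $b_k=\lfloor\tau_k+1/2+\rho\rfloor$. For $k\leq k'$ the points $\tau_k,\ldots,\tau_{k'}$ have distinct partners $j-1/2$ with $a_k\leq j\leq b_{k'}$, so $a_k-k\leq b_{k'}-k'$. By periodicity this holds for all $k$ and $k'$. The integer $m=\max_k(a_k-k)$ therefore satisfies $|\tau_k-(k+m-1/2)|\leq\rho$ for every $k$.

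Each of the $2K$ intervals contains exactly $n$ points. For a fixed $m$, the last condition thus has probability $Z(m)$ on each unreflected copy and $Z(-m)$ on each reflected copy. By independence and (\ref{lc}),
\begin{equation}
\PP(A)\leq\sum_{|m|\leq\ell}(Z(m)Z(-m))^K\leq(2\ell+1)Z(0)^{2K}.\label{upper}
\end{equation}

\noindent\textit{Step 3: using the rotations.} Write $2\rho=s+\theta$, with $s\geq1$ an integer and $\theta\in[0,1)$, and assume that $N>s+1$. Replace each point of the circle by the set of half-integers within distance $\rho$ of it. Almost surely this is an arc of $s$ or $s+1$ consecutive half-integers. For $i=0,1$ let $\sigma_i$ be the uniform distribution on the $N$ arcs with $s+i$ elements. The average distribution of the arcs is invariant under integer rotations and has mean size $2\rho$, so it is $\mu=(1-\theta)\sigma_0+\theta\sigma_1$.

The indicator $w$ that $N$ arcs have distinct representatives is a Lorentzian weight, and on our sample it is the indicator of $A$. An i.i.d.\ sample from $\sigma_i$ conditioned on $w=1$ still has marginals $\sigma_i$, by rotation invariance. So Jensen's inequality gives $g_w(e^h\sigma_i)\geq g_w(\sigma_i)\exp(N\int h\,d\sigma_i)$. If $\int h\,d\mu=0$, the log-concavity of $g_w$ then gives
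\[
g_w(e^h\mu)\geq g_w(e^h\sigma_0)^{1-\theta}g_w(e^h\sigma_1)^\theta\geq g_w(\sigma_0)^{1-\theta}g_w(\sigma_1)^\theta.
\]
By Proposition \ref{tilt}, the right side is a lower bound for $\PP(A)$.

Number the half-integers $1,\ldots,N$. In an i.i.d.\ sample from $\sigma_0$, let $\alpha_j$ be the number of arcs that start at $j$. Suppose that
\[
j\leq\alpha_1+\cdots+\alpha_j\leq j+s-1\qquad(1\leq j\leq N).
\]
Then, with the arcs ordered by starting point, the $k$th arc contains $k$, so $w=1$. By the multinomial formula this event has probability $N!e^NN^{-N}P_s^N(1,1)\geq P_s^N(1,1)$. Hence $g_w(\sigma_0)\geq P_s^N(1,1)$, and likewise $g_w(\sigma_1)\geq P_{s+1}^N(1,1)$.

Insert these bounds in (\ref{upper}), take roots of order $2K$, and let $K\rightarrow\infty$. By the Perron--Frobenius theorem,
\begin{equation}
Z(0)\geq\left(\lambda_s^{1-\theta}\lambda_{s+1}^\theta\right)^n.\label{rate}
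\end{equation}
Since $s+1+\theta=2n\varepsilon$, Proposition \ref{eigen} completes the proof.
\end{proof}

We finish with three comments on the sharpness of Theorem \ref{line}. For an i.i.d.\ sample with continuous $F$, Kolmogorov's theorem gives
\[
\lim_{n\rightarrow\infty}\PP\{\sqrt n\sup|F_X-F|\leq x\}=\frac{\sqrt{2\pi}}x\sum_{j\geq1}\exp\left(-\frac{(2j-1)^2\pi^2}{8x^2}\right).
\]
Letting $x\rightarrow0$ shows that $\pi^2/8$ cannot be lowered, even if a constant factor is allowed in front of the exponential.

If $n\varepsilon=c\in[1/2,1)$, the event defining $Z(0)$ requires the sample to avoid a subset of $[0,n]$ of length $2n(1-c)$. Once this length is at least $1$, we may take $T_1$ uniform on a part of it of length $1$, and the other $T_i$ uniform on the rest of $[0,n]$. Then $Z(0)=0$. So the range $\varepsilon\geq1/n$ cannot be enlarged to $\varepsilon\geq c/n$.

Finally, suppose that $F$ is continuous and that $n\varepsilon=\ell$ is an integer. The probability for the i.i.d.\ sample is then $n!e^nn^{-n}P_{2\ell-1}^n(\ell,\ell)$, which is at most $e\sqrt n\,\lambda_{2\ell-1}^n$. Comparing with (\ref{rate}),
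\[
\PP\{\sup|F_X-F|\leq\ell/n\}\geq\frac1{e\sqrt n}\,\PP\{\sup|F_{X'}-F|\leq\ell/n\}.
\]
For each fixed integer $\ell\geq1$, the worst exponential rate over all independent samples is therefore exactly that of the i.i.d.\ sample.

\end{document}
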